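# Measuring Influence in a Counting Process Model with Unrestricted Topic Baselines and Latent Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

Accounts on a social platform act together because they influence one another, because they react to the same news, and because connected accounts care about the same topics. The counting process model of Xia, Mankad and Michailidis controls for the second mechanism through a baseline hazard for each topic, but not for the third. We add an unknown multiplier for every account on every topic. Baselines, multipliers and original posts may have any joint distribution, provided they do not react to retweets and mentions.

Suppose that there is no self-excitation, that the influence exponents are bounded in absolute value by an integer $B$, that every account has a non-follower, and that a mild condition on how topics start holds. We prove that the influence matrix is globally identified by the order of events up to the $(17B+1)$th response of each topic, for every network size $n\ge3$ and even when topics die out. With $49B+1$ responses, a geometrically convergent algorithm estimates the matrix at the parametric rate, with a constant governed by the frequency of certain short patterns.

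For topics that never end and have no original posts, we classify all confounding for an arbitrary influence matrix. Apart from effects common to all accounts, the only ambiguity is Pólya's urn.

## 1. Introduction

Rankings of social media accounts are meant to say whose activity causes others to act. Xia, Mankad and Michailidis (2014) proposed to read this from the timing of posts, retweets and mentions. In their model, the hazard of an account is a topic-specific baseline multiplied by powers of the cumulative activity of the accounts it follows. They estimate the exponents by partial likelihood, in the tradition of Andersen and Gill (1982) and Perry and Wolfe (2013). The baseline absorbs any burst of attention that affects all accounts equally.

Attention is rarely shared equally. Senators on the same committee follow each other and also care about the same bills, so their messages cluster even if neither reads the other's. The partial likelihood attributes this to influence. The natural remedy is a separate propensity for each account on each topic. A short topic then has more unknown parameters than events, and it is not clear that anything about influence can still be learned.

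The question has a long history. Feller (1943) and Bates and Neyman (1952) studied how heterogeneity imitates contagion, and Shalizi and Thomas (2011) showed that latent homophily and influence are generically confounded without further structure. Existing positive results restrict the confounders. McFowland and Shalizi (2023) recover them from the network. Abbring and van den Berg (2003) allow frailties, but with baselines common to all units. Starck (2025) uses the order of adoptions under unconfoundedness. For Hawkes processes, Jung and Lee (2026) treat parametric families of common signals, and Petrillo (2026) determines when a univariate process can be imitated by a latent rate with no contagion.

The closest methods come from dynamic logit panels with fixed effects. Following Bonhomme (2012), moment conditions free of the fixed effects were found by Kitazawa (2022), Honoré and Weidner (2025) and Dano (2023). Dano, Honoré and Weidner (2026) obtain them for multinomial choice by permuting outcomes across periods. The idea of exchanging outcomes and using a later one to cancel a logit denominator belongs to this literature, and our Lemma 1 is a continuous-time relative of those conditions. Their models have a fixed number of lags and of observed periods. Here the whole history matters, and the number of events is itself informative about the confounders. Bonhomme, Dano and Graham (2025) treat multi-spell durations with feedback, but with a parametric baseline.

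A moment condition alone does not give identification, since it may have false roots. Our main step is to arrange the conditions into a map that is a contraction for **every** distribution of the confounders. This works because of the covariate $\log(1+\text{activity})$ chosen by Xia, Mankad and Michailidis: an account's tenth message changes the hazards less than its first. We obtain the following results.

1. Under conditions (A)–(C) of Section 2, a number of responses per topic that does not depend on the network size identifies the influence matrix globally (Theorem 1).
2. The matrix and the influence measure can be estimated at the parametric rate. No rank condition is needed, only that certain observable patterns occur (Theorem 2, Proposition 1).
3. For never-ending topics without posts, and an arbitrary matrix including self-excitation, Pólya's urn is the only nontrivial case of confounding (Theorem 3).

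To our knowledge, no earlier result identifies influence in this setting when baselines and account-by-topic effects are both unrestricted.

Section 2 describes the model and Section 3 the estimating equations and the algorithm. Section 4 states the main results, Section 5 works out an example, and Section 6 discusses limitations. The Appendix contains the proofs.

## 2. The model and the influence measure

There are $n$ accounts and $\Gamma$ topics. Put $L_{ij}=1$ if $j$ follows $i$ and $L_{ij}=0$ otherwise, with $L_{ii}=0$. On topic $l$, let $A_j(t,l)$ count the original posts of account $j$. Let $N_j(t,l)$ count its retweets and mentions, which we call *responses*, and put $M_j=A_j+N_j$. The hazard of $N_j(\cdot,l)$ is

$$
\lambda_{j,l}(t)=\lambda_{0,l}(t)\,Z_{j,l}(t)\,w_j\big(M(t-,l)\big),\qquad w_j(x)=\prod_{i=1}^n(1+x_i)^{\theta_{ij}}. \tag{1}
$$

We call $\Theta=(\theta_{ij})$ the *influence matrix* and $Z_{j,l}>0$ the *affinity* of account $j$ for topic $l$. The model of Xia, Mankad and Michailidis has $Z\equiv1$ and $\theta_{ij}=L_{ij}(\alpha_i+\beta_j)$.

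Each topic has a locally finite set of observed times called *breaks*. They include time $0$, the times of all original posts, and any other times the analyst wishes to add, such as midnights. The interval from one break to the next, or to infinity if there is no next, is a *window*. Affinities are constant within a window and may change arbitrarily at a break. The baseline $\lambda_{0,l}\geq0$ is locally integrable. It vanishes after the end of observation, if there is one.

The baseline, breaks, posts and affinities form the *environment* of the topic. We assume that (1) holds conditionally on the whole environment, so that the environment does not react to the responses. Topics are independent given their environments. If the responses explode, the process is stopped at that time.

The *record* of a topic lists its responses and breaks in time order. A response is labelled by its account and a break by the posts made at it. Our procedures use only the record, not the time stamps.

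We use the following conditions.

**(A)** $|\theta_{ij}|\le B$ for all $i,j$, and $\theta_{ij}=0$ whenever $L_{ij}=0$. In particular $\theta_{ii}=0$.

**(B)** Every account $i$ has a non-follower $k(i)\ne i$.

**(C)** For each $i$, the following has positive probability: some window over which the baseline has positive integral begins with no post so far by $i$, and at most one by each other account.

Condition (C) holds, for example, if a topic can be opened by a single post from either of two different accounts and the baseline is positive just after that post.

### 2.1 The influence measure

For an account $i$ with at least one follower and average activity $\bar M_i$, the measure of Xia, Mankad and Michailidis is

$$
\Xi^{(i)}=\log\sum_{j}L_{ij}\exp\{\theta_{ij}\log(\bar M_i+1)\}. \tag{2}
$$

It involves the hazards only through $\Theta$, so we keep it unchanged.

## 3. Computation and Inference

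Let

$$
s(r)=\log\frac{r+2}{r+1}.
$$

An action by $i$, taken when $M_i=r$, multiplies the hazard of $j$ by $e^{s(r)\theta_{ij}}$.

For a finite initial segment $h$, let $P(h)$ be the probability that the record begins with $h$. Appending a letter $m\in\{1,\dots,n\}$ means that the next entry is a response by $m$. Appending $0$ means that the next entry is a break, or that there is none. Every matrix is given an additional column of zeros, so that $\theta_{i0}=0$.

**Lemma 1 (exchange identity).** *Let $\Theta$ be any real matrix and let the environment have any law. If the counts $M$ after $h$ equal $x$, and $i\ne j$, then*

$$
\sum_{m=0}^nP(h\,i\,j\,m)\,e^{s(x_j)(\theta_{ji}-\theta_{jm})}
=\sum_{m=0}^nP(h\,j\,i\,m)\,e^{s(x_i)(\theta_{ij}-\theta_{im})}. \tag{3}
$$

The orders $ij$ and $ji$ pass through different intermediate states, whose total hazards depend on the unknown affinities. Weighting the next event removes this difference exactly. The term $m=0$ accounts for topics that stop.

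Fix integers $0\le r<R$ and $K\ge r+2R+4$, and write $s=s(r)$ and $\sigma=s(R)$. Fix distinct accounts $i,j,k$. For an ordering $abc$ of these accounts, put

$$
\bar P(abc\,m)=\sum_h P(h\,abc\,m),\qquad \bar P(abc)=\sum_{m=0}^n\bar P(abc\,m).
$$

The first sum runs over initial segments that contain at most $K-4$ responses and end with $M_i=r$ and $M_j=M_k=R$. These quantities depend only on the record up to its $K$th response.

With $s_i=s$ and $s_j=s_k=\sigma$, define for a candidate matrix $\vartheta$

$$
F_{abc}(\vartheta)=\sum_{m=0}^n\bar P(abc\,m)\,e^{s_c(\vartheta_{cb}-\vartheta_{cm})},
$$

$$
T_{ijk}(\vartheta)=\vartheta_{ij}-\vartheta_{ik}+\frac1s\log\frac{F_{kij}(\vartheta)\,F_{jki}(\vartheta)}{F_{kji}(\vartheta)\,F_{jik}(\vartheta)}. \tag{4}
$$

Lemma 1, applied after $hk$ and after $hj$, gives $F_{kij}(\Theta)=F_{kji}(\Theta)$ and $F_{jki}(\Theta)=F_{jik}(\Theta)$. Hence

$$
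T_{ijk}(\Theta)=\theta_{ij}-\theta_{ik}. \tag{5}
$$

For a matrix $D=(d_{ij})$, let $\|D\|_\infty=\max|d_{ij}|$ and

$$
\|D\|_*=\max_i\ \max_{0\le m,m'\le n}|d_{im}-d_{im'}|\le 2\|D\|_\infty .
$$

**Lemma 2 (contraction).** *Suppose that $\|\Theta\|_\infty\le B$ and $\bar P(kji)>0$. For every law of the environment, and all $\vartheta,\vartheta'$ with entries in $[-B,B]$,*

$$
|T_{ijk}(\vartheta)-T_{ijk}(\vartheta')|\le\kappa\,\|\vartheta-\vartheta'\|_*,
\qquad
\kappa=\frac{2\sigma}{s}+1-\frac{1}{1+(e^{4\sigma B}-1)e^{sB}} .
$$

When $j$ and $k$ have already acted often, the orders $kji$ and $jki$ carry almost the same information about the environment, whatever its law. This is why $\kappa$ can be made small. Table 1 gives three choices, verified in Appendix A.3.

| Bound on $\lvert\theta_{ij}\rvert$ | $r$ | $R$ | $r+2R+4$ | $\kappa$ |
|---|---|---|---|---|
| $0.6$ | $0$ | $4$ | $12$ | $<0.99$ |
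| integer $B\ge1$ | $B-1$ | $8B-1$ | $17B+1$ | $<1$ |
| integer $B\ge1$ | $B-1$ | $24B-1$ | $49B+1$ | $<0.46$ |

*Table 1. Choices of levels. The first row covers the parameter range of the random-network simulations of Xia, Mankad and Michailidis.*

Let $\hat P(abc\,m)$ be the fraction of topics showing the corresponding pattern. Define $\hat F$ and $\hat T$ by substituting $\hat P$ for $\bar P$.

> **Algorithm 1.** Estimating the influence matrix.
>
> 1. For every edge $(i,j)$, with $k=k(i)$, compute $\hat P(\omega\,m)$ for $\omega\in\{kij,kji,jik,jki\}$. If one of these orders never occurs, return $0$.
> 2. Start from any $\vartheta$ satisfying (A).
> 3. Simultaneously for all edges, replace $\vartheta_{ij}$ by $\hat T_{ijk(i)}(\vartheta)$, truncated to $[-B,B]$.
> 4. Repeat step 3 until convergence, and return the limit $\hat\Theta$.

Let $d_{\max}$ be the largest number of followers. Once the counts are formed, an iteration costs $O(d_{\max})$ operations per edge. Neither a baseline nor an affinity is ever estimated.

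## 4. Properties of the estimates

**Theorem 1.** *Let $n\ge3$, let $B$ be a positive integer, and let $K=17B+1$. Assume (A)–(C). Suppose that another matrix $\Theta'$ satisfying (A), together with any law of the environment, gives the same distribution of the record up to the $K$th response. Then $\Theta'=\Theta$.*

*The same holds for any $B>0$ with $K=r+2R+4$, provided $\kappa<1$.*

*The follower graph need not be known. In place of (A) and (B), it suffices that both matrices have zero diagonal, entries in $[-B,B]$, and fewer than $(n-1)/2$ nonzero entries in each row.*

For the next result, $\bar P=\mathbb E\hat P$. Let $\pi$ be the smallest of the probabilities $\bar P(\omega)$ over the edges and orders in step 1 of Algorithm 1.

**Theorem 2.** *Let $n\geq 3$, let $B$ be a positive integer, and take $r=B-1$, $R=24B-1$ and a finite $K\ge49B+1$. Assume (A) and (B).*

*(a) Let the environments be independent, with arbitrary and possibly different laws. In particular, they may be any fixed sequence. There are absolute constants $c_1,c_2$ such that the following holds for every $\varepsilon\in(0,1)$. If $\Gamma\pi\ge c_1\{d_{\max}+\log(n/\varepsilon)\}$, then with probability at least $1-\varepsilon$, step 3 of Algorithm 1 is a contraction in $\|\cdot\|_\infty$ with modulus $0.95$, and*

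$$
\|\hat\Theta-\Theta\|_\infty\le c_2B\sqrt{\frac{\log(n/\varepsilon)}{\Gamma\pi}} . \tag{6}
$$

*(b) Let the environments be i.i.d. and satisfy (C), let $n$ be fixed, and suppose that $\|\Theta\|_\infty<B$. Then $\pi>0$. As $\Gamma\to\infty$, the edge coordinates of $\sqrt\Gamma(\hat\Theta-\Theta)$ converge in distribution to a centred normal vector. Its covariance matrix is nonsingular and can be estimated consistently.*

The covariance is given in (11). The parameter $\pi$ is an observable frequency, and it is the only way in which the confounders enter (6).

**Proposition 1.** *Let $\hat\Xi$ be obtained by substituting $\hat\Theta$ in (2). Then*

$$
|\hat\Xi^{(i)}-\Xi^{(i)}|\le\log(\bar M_i+1)\,\|\hat\Theta-\Theta\|_\infty .
$$

This holds because the logarithm of a sum of exponentials is 1-Lipschitz in the maximum norm. On the event in Theorem 2(a), the estimated ranking therefore orders correctly any two accounts whose measures differ by more than the sum of their error bounds.

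### 4.1 General response curves and self-excitation

If arbitrarily long records are available, contrasts in influence are identified without the power-law form.

**Proposition 2.** *In (1), replace $w_j(x)$ by $\prod_if_{ij}(x_i)$, where the $f_{ij}$, including the $f_{ii}$, are unknown positive functions. Put $b_{ij}(r)=\log\{f_{ij}(r+1)/f_{ij}(r)\}$, and suppose that $b_{ij}(r)\to0$ as $r\to\infty$ for all $i,j$. Under (C), the law of the whole record determines $b_{ij}(r)-b_{ik}(r)$ for all $r$ and all distinct $i,j,k$.*

We now return to (1) and remove all restrictions on $\Theta$. Call a topic *persistent* if it has no posts, no breaks after time $0$, and $\int_0^\infty\lambda_0=\infty$. Its record is an infinite sequence of accounts, whose law depends only on $\Theta$ and on the law $\mu$ of $Z\in(0,\infty)^n$.

Adding a constant to a row of $\Theta$ multiplies all hazards by the same factor and leaves this law unchanged. Write $\Theta\sim\Theta'$ if the two matrices differ only by such row constants.

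There is one classical coincidence. Taking $\Theta=I$ and $Z\equiv1$ gives Pólya's urn, started with one ball of each colour. Taking $\Theta=0$, with $Z$ uniform on the simplex, gives the same law. Hill, Lane and Sudderth (1987) showed that Pólya's urn is essentially the only nontrivial exchangeable two-colour urn. In the next theorem, both competing explanations may combine influence with heterogeneity, so neither need be exchangeable or Markov.

**Theorem 3.** *Let $n\ge2$, and let topics be persistent. Suppose that $(\Theta,\mu)$ and $(\Theta',\mu')$ give the same law of the record, where the matrices are arbitrary real matrices and $\mu,\mu'$ are arbitrary laws on $(0,\infty)^n$. Then one of the following holds.*

1. *$\Theta\sim\Theta'$.*
2. *One matrix is equivalent to $0$, the other is equivalent to $I$, and the common law is that of Pólya's urn started with one ball of each colour.*

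Each equivalence class contains exactly one matrix with zero diagonal. For persistent topics, the model without self-excitation is therefore identified on every follower graph except the complete one. On the complete graph there is exactly one confounded pair: $\theta_{ij}=0$ for all $i\neq j$, and $\theta_{ij}=-1$ for all $i\ne j$. In particular, condition (B) cannot simply be deleted from Theorem 1.

## 5. Performance evaluation

An exactly solvable example shows how large the bias of the partial likelihood can be.

Split the accounts into at least two communities of size $c\ge2$, and let each account follow the other members of its community. Let $\Theta=0$ and let topics be persistent. On each topic, give all members of a community the same affinity, drawn independently across communities from a gamma law with shape $\gamma$.

After a first response by $i$, each member of its community makes the second response with probability $(\gamma+1)/(n\gamma+c)$. Now fit the model without affinities to the first two responses. With exponent $\theta$ on each edge, it assigns each follower of $i$ the probability

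$$
\frac{2^\theta}{(c-1)2^\theta+n-c+1}.
$$

The limiting partial likelihood is strictly concave in the edge exponents and is maximized when these two probabilities agree. The estimate on every edge therefore converges to the solution of

$$
2^{\theta}=\frac{(n-c+1)(\gamma+1)}{(n-c+1)\gamma+1}>1 .
$$

For $n=120$, $c=10$ and $\gamma=1/2$, this gives $2^\theta\approx2.95$. The partial likelihood reports that one message almost triples the hazard of each follower, although there is no influence at all. Conditions (A)–(C) hold in this example, so by Theorem 2 the output of Algorithm 1 converges to $0$.

## 6. Discussion

Under conditions (A)–(C), influence in this counting process model can be separated from common shocks and from latent homophily at the same time. No instrument, proxy or distributional model for the confounders is needed. The information comes from the order of a few consecutive responses, repeated across topics.

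The assumptions that remain are substantive. Hazards must have the multiplicative form (1), affinities may change only at observed breaks, and the environment, including the original posts, must not react to responses.

Algorithm 1 uses only the equations needed for a guarantee that holds in every environment. Its patterns can be rare, so $\pi$ may be very small in a large network. We make no claim of efficiency and report no data analysis. Lemma 1 supplies an equation for every pair of accounts after every history, and a practical procedure should pool many of them.

We have not determined whether $K$ must grow with $B$, or whether Theorem 3 extends to topics that die out.

## Appendix A. Proofs

### A.1 Probabilities within a window

Condition on the environment and on the history up to the last entry of $h$. Let $x$ be the current counts and $z$ the current affinities. Let $\tau\in[0,\infty]$ be the integral of the baseline over the rest of the window. After a change of time, the responses form a Markov chain with rates $z_mw_m(\cdot)$, observed for a duration $\tau$.

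Write $\ell_x=\sum_mz_mw_m(x)$, and define

$$
H(\ell_1,\dots,\ell_g)=\int_{u_1,\dots,u_g\ge0,\ \sum u_t\le\tau}e^{-\sum_t\ell_tu_t}\,du .
$$

The conditional probability that the next entries are responses $j_1,\dots,j_g$, passing through the states $x^0=x,x^1,\dots,x^g$, is

$$
\Big\{\prod_{t=1}^gz_{j_t}w_{j_t}(x^{t-1})\Big\}\,H(\ell_{x^0},\dots,\ell_{x^{g-1}}). \tag{7}
$$

This is positive whenever $\tau>0$. We need two properties of $H$.

First, $H$ is nonincreasing in each argument. On the other hand, $\ell_1\cdots\ell_gH$ is nondecreasing in each argument, because it is the probability that independent exponential variables with these rates sum to at most $\tau$. Consequently:

**(H1)** Multiplying one argument of $H$ by a factor in $[e^{-\delta},e^\delta]$ multiplies $H$ by a factor in $[e^{-\delta},e^\delta]$.

Second, as a function of $\tau$, $H$ is continuous and has Laplace transform $v^{-1}\prod_t(v+\ell_t)^{-1}$. Comparing transforms, and letting $\tau\to\infty$ for the infinite case, gives:

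**(H2)** $H(\ell,\ell')+(\ell'-\ell'')H(\ell,\ell',\ell'')=H(\ell,\ell'')$.

Finally, assume (C). With positive probability, no response occurs before the window described in that condition. By (7), any finite sequence of responses can then occur within it. At most $r+2R$ responses bring $(M_i,M_j,M_k)$ to $(r,R,R)$. Thus $\bar P(abc)>0$ for every triple and every ordering.

### A.2 Proof of Lemma 1

Work conditionally, as in A.1. Let $e_i$ denote the $i$th unit vector, and put

$$
a=x+e_i,\qquad y=x+e_i+e_j,\qquad W=z_iz_jw_i(x)w_j(a).
$$

By (7), the continuation $ijm$ with $m\ge1$ has probability $Wz_mw_m(y)H(\ell_x,\ell_a,\ell_y)$. By subtraction, $ij0$ has probability

$$
W\{H(\ell_x,\ell_a)-\ell_yH(\ell_x,\ell_a,\ell_y)\}.
$$

Weight the outcome $m$ by $e^{-s(x_j)\theta_{jm}}$. This weight equals $w_m(a)/w_m(y)$ for $m\ge1$, and equals $1$ for $m=0$. By (H2), the weighted sum is

$$
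W\{H(\ell_x,\ell_a)+(\ell_a-\ell_y)H(\ell_x,\ell_a,\ell_y)\}=W\,H(\ell_x,\ell_y).
$$

Since $w_j(a)=w_j(x)e^{s(x_i)\theta_{ij}}$, the conditional version of the left side of (3) is

$$
z_iz_jw_i(x)w_j(x)\,e^{s(x_i)\theta_{ij}+s(x_j)\theta_{ji}}\,H(\ell_x,\ell_y).
$$

This is symmetric in $i$ and $j$. Taking expectations on the event that the record begins with $h$ proves (3). ∎

### A.3 Proof of Lemma 2

By (7), $\bar P(kji)>0$ implies that all orderings have positive probability. Put $t_m=e^{-s\vartheta_{im}}$, so that $t_0=1$. Then (4) becomes

$$
T_{ijk}(\vartheta)=\frac1s\log\frac{F_{kij}(\vartheta)}{F_{jik}(\vartheta)}
+\frac1s\log\frac{\sum_m\bar P(jki\,m)t_m}{\sum_m\bar P(kji\,m)t_m}.
$$

Differentiate in a direction $D$. The derivative of $\log F_{kij}$ is $\sigma$ times an average of the numbers $d_{ji}-d_{jm}$, so its absolute value is at most $\sigma\|D\|_*$. The same bound holds for $\log F_{jik}$.

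The derivative of the last term is $\sum_m(\tilde a_m-\tilde b_m)d_{im}$, where $\tilde a$ and $\tilde b$ are the probability vectors proportional to $\bar P(kji\,m)t_m$ and $\bar P(jki\,m)t_m$. Hence

$$
|\partial_DT_{ijk}|\le\{2\sigma/s+\mathrm{TV}(\tilde a,\tilde b)\}\,\|D\|_*, \tag{8}
$$

where TV is total variation distance. It remains to bound this distance.

Compare the continuations $kji$ and $jki$ in (7). Their prefactors have ratio $\rho=e^{\sigma(\theta_{kj}-\theta_{jk})}$, which depends on neither $h$ nor the environment. The arguments of $H$ differ in one place, where $\ell_{x+e_k}$ is replaced by $\ell_{x+e_j}$. The ratio of these two numbers lies in $[e^{-\delta},e^{\delta}]$, with $\delta=2\sigma B$. The same is true when a further response $m\ge1$ is appended.

Put $a_m=\bar P(kji\,m)$ and $b_m=\rho\bar P(jki\,m)$. Applying (H1), taking expectations and summing over $h$ gives

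$$
e^{-\delta}\le\frac{a_m}{b_m}\le e^\delta\quad(m\ge1),
\qquad
e^{-\delta}\le\frac{\sum_{m\ge0}a_m}{\sum_{m\ge0}b_m}\le e^\delta . \tag{9}
$$

We have no such bound for $a_0/b_0$, so that coordinate needs separate treatment. Write $Q_a=\sum_{m\geq0}a_mt_m=Q_a^+-Q_a^-$, where

$$
Q_a^+=\sum_{m\ge0}a_m+\sum_{m\ge1}(t_m-1)_+a_m,\qquad Q_a^-=\sum_{m\ge1}(1-t_m)_+a_m .
$$

Define $Q_b$ and $Q_b^\pm$ in the same way. Since $t_m\ge e^{-sB}$, we have $Q_a^-\le(e^{sB}-1)Q_a$. By (9),

$$
Q_b\le e^\delta Q_a^+-e^{-\delta}Q_a^-
=e^\delta Q_a+(e^\delta-e^{-\delta})Q_a^-
\le Ce^{-\delta}Q_a,
$$

where $C=1+(e^{2\delta}-1)e^{sB}$.

It follows that $\tilde b_m\ge\tilde a_m/C$ for every $m\ge1$. By symmetry, $\tilde a_m\ge\tilde b_m/C$ for every $m\ge1$. One of these two families of inequalities also holds at $m=0$, according to which of $\tilde a_0,\tilde b_0$ is larger. Thus one probability vector dominates $1/C$ times the other, and $\mathrm{TV}(\tilde a,\tilde b)\le1-1/C$.

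Integrating (8) along the segment from $\vartheta$ to $\vartheta'$ proves the lemma. ∎

*Verification of Table 1.* In the first row, $s=\log2$ and $\sigma=\log(6/5)$, which give $2\sigma/s<0.527$ and $C<1.833$.

For an integer $B$, take $r=B-1$ and $R=cB-1$. Then $\log2\le sB\le1$ and $\sigma B\le1/c$, so

$$
\kappa\le\frac{2}{c\log2}+1-\frac1{1+e\,(e^{4/c}-1)} .
$$

The right side is below $0.999$ for $c=8$, and below $0.451$ for $c=24$.

### A.4 Proof of Theorem 1

The two models have the same $\bar P$, and therefore the same maps $T_{ijk}$. These maps are well defined by A.1. Put $D=\Theta-\Theta'$. Equation (5) holds for both matrices, so Lemma 2 gives

$$
|d_{ij}-d_{ik}|=|T_{ijk}(\Theta)-T_{ijk}(\Theta')|\le\kappa\|D\|_*
$$

for all distinct $i,j,k$.

Under (A) and (B), $d_{i0}=d_{ii}=d_{ik(i)}=0$. The columns $0$ and $i$ can therefore be omitted from row $i$ in the definition of $\|D\|_*$. Hence $\|D\|_*\le\kappa\|D\|_*$. Since $\kappa<1$, we get $D=0$.

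Under the alternative sparsity assumption, the two matrices have a common off-diagonal zero in each row. This zero plays the role of $k(i)$, and the same argument applies. ∎

### A.5 Proof of Theorem 2

We use Bernstein's inequality in the following form. A sum of independent variables in $[0,b]$ with total mean $v$ differs from $v$ by at most $\sqrt{2bvu}+bu$, with probability at least $1-2e^{-u}$.

For a given triple, each topic contributes to at most one pattern $\omega m$. Indeed, the first letter of $\omega$ leaves the state $(M_i,M_j,M_k)=(r,R,R)$, which is never revisited. Also, $\bar P$ corresponds to the average of the environment laws, so (5) and Lemma 2 apply to it. Recall that $\sigma B\le sB\le1$.

**Error at the true matrix.** Each $\Gamma\hat F_\omega(\Theta)$ is a sum of independent variables in $[0,e^2]$, with total mean at least $e^{-2}\Gamma\pi$. There are at most $4n^2$ such sums. If $c_1$ is large enough, then with probability at least $1-\varepsilon/2$ they are all positive and satisfy

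$$
\Big|\log\frac{\hat F_\omega(\Theta)}{F_\omega(\Theta)}\Big|\le c\sqrt{\frac{\log(n/\varepsilon)}{\Gamma\pi}}
$$

for an absolute constant $c$. By (4), (5) and $\theta_{ik(i)}=0$,

$$
\max_{L_{ij}=1}|\hat T_{ijk(i)}(\Theta)-\theta_{ij}|\le\frac{4c}{s}\sqrt{\frac{\log(n/\varepsilon)}{\Gamma\pi}} . \tag{10}
$$

**The empirical map is a contraction.** The derivation of (8) applies equally to $\hat T$, with empirical versions of $\tilde a$ and $\tilde b$. For matrices satisfying (A), we may merge into one category all $m$ that are not followers of $i$, including $0$ and $i$ itself. On this category $t_m=1$ and $d_{im}=0$. At most $d_{\max}+1$ categories remain, and merging does not increase total variation.

Let $\eta=1/4000$. Apply Bernstein's inequality to every subset of categories, for every edge and for $\omega\in\{kji,jki\}$. If $c_1$ is large enough, then with probability at least $1-\varepsilon/2$ all of these satisfy

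$$
\sum_{\text{categories }m}|\hat P(\omega m)-\bar P(\omega m)|\le2\eta\,\bar P(\omega).
$$

Since $t_m\in[e^{-1},e]$, the empirical versions of $\tilde a$ and $\tilde b$ are each within $2e^2\eta$ of the population versions in total variation, uniformly in $\vartheta$. Hence $\hat T_{ijk(i)}$ has Lipschitz constant at most $\kappa+4e^2\eta<0.47$ with respect to $\|\cdot\|_*$.

Truncation is 1-Lipschitz and $\|\cdot\|_*\le2\|\cdot\|_\infty$. Step 3 is therefore a contraction with modulus $0.95$ on the set defined by (A). Its fixed point is at distance from $\Theta$ at most $20$ times the left side of (10). Since $1/s\le B/\log2$, this proves (a).

**Asymptotic normality.** By A.1, $\pi>0$. Part (a) gives consistency, so the truncation is inactive at $\hat\Theta$ with probability tending to one.

Write $\hat F_\omega(\Theta)=\Gamma^{-1}\sum_lY_l(\omega)$, where $Y_l(\omega)$ is the contribution of topic $l$. For each edge, with $k=k(i)$, put

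$$
\psi_{l,ij}=\frac1s\left\{\frac{Y_l(kij)-Y_l(kji)}{F_{kji}(\Theta)}-\frac{Y_l(jik)-Y_l(jki)}{F_{jki}(\Theta)}\right\}.
$$

The vectors $\psi_l$ are i.i.d. and bounded, and have mean zero by Lemma 1. Linearizing the logarithms in (4) gives

$$
\hat T(\Theta)-\Theta=\Gamma^{-1}\sum_l\psi_l+o_P(\Gamma^{-1/2}).
$$

Let $J$ be the Jacobian of $(T_{ijk(i)})$ with respect to the edge parameters, evaluated at $\Theta$. Its operator norm for $\|\cdot\|_\infty$ is at most $2\kappa<1$, so $I-J$ is invertible. The map $\hat T$ is smooth in $(\vartheta,\hat P)$. The implicit function theorem and the central limit theorem now give a normal limit with covariance

$$
(I-J)^{-1}\,\mathbb E(\psi_1\psi_1^\top)\,(I-J)^{-\top}. \tag{11}
$$

By continuity, substituting $\hat\Theta$ and sample averages estimates this matrix consistently.

To prove nonsingularity, fix an edge $(i,j)$ and put $k=k(i)$. In the window given by (C), with no earlier responses, consider the following sequence:

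- runs of $i$, then $j$, then $k$, which bring the counts to $(r,R,R)$;
- the responses $kij$;
- responses by $i$ alone, up to the $K$th response.

This has positive probability. It contains exactly one block of three consecutive responses by distinct accounts. Since $r\ne R$, that block contributes only to the edge $(i,j)$. On this event, $\psi_1$ is a nonzero multiple of the corresponding coordinate vector. As the edge was arbitrary, $\mathbb E(\psi_1\psi_1^\top)$ is positive definite. ∎

### A.6 Proof of Proposition 2

Formula (7) and property (H1) do not depend on the form of $w$. For $R\geq1$, use (C) to choose a segment $h$ that ends with $M_i=r$ and $M_j=M_k=R$ and has $P(h\,kij)>0$. Put

$$
\epsilon_R=\max_m\max\{|b_{jm}(R)|,|b_{km}(R)|\}.
$$

In (7), the logarithm of the ratio of the prefactors for $kij$ and $jik$ is

$$
b_{ij}(r)-b_{ik}(r)+b_{ki}(R)+b_{kj}(R)-b_{ji}(R)-b_{jk}(R).
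$$

The two $H$ terms differ in two arguments, each by a factor in $[e^{-2\epsilon_R},e^{2\epsilon_R}]$. Applying (H1) and taking expectations gives

$$
\Big|\log\frac{P(h\,kij)}{P(h\,jik)}-\{b_{ij}(r)-b_{ik}(r)\}\Big|\le8\epsilon_R .
$$

The right side tends to zero as $R\to\infty$. ∎

### A.7 Proof of Theorem 3

Put $p_j(x;z)=z_jw_j(x)/\ell_x$. For a word $h$, let $P_z(h)$ be the product of these transition probabilities along $h$. Then

$$
P(h)=\int P_z(h)\,\mu(dz)>0,
$$

and the symbol $0$ never occurs. Assume that $\Theta\not\sim\Theta'$.

**Step 1: the matrices differ only on the diagonal.** Proposition 2, with $b_{ij}(r)=s(r)\theta_{ij}$, shows that the two matrices have the same off-diagonal contrasts in each row. For $n=2$ there is nothing to prove. After adding row constants to $\Theta'$, we may therefore assume that $\Theta'=\Theta+\operatorname{diag}(g)$ with $g\ne0$.

Subtract identity (3) for $\Theta$ from the same identity for $\Theta'$. Only one term survives on each side:

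$$
P(h\,ijj)\,e^{s(x_j)(\theta_{ji}-\theta_{jj})}\big(e^{-s(x_j)g_j}-1\big)
=P(h\,jii)\,e^{s(x_i)(\theta_{ij}-\theta_{ii})}\big(e^{-s(x_i)g_i}-1\big). \tag{12}
$$

Hence all the $g_i$ are nonzero and have the same sign. Define

$$
c_i=\frac1{|g_i|},\qquad S(x)=\sum_kc_kx_k,\qquad q_j(x)=\frac{c_jx_j}{S(x)} .
$$

Let $N$ be a large integer. Uniformly over words $h$ with counts $x\in[N,3N]^n$, equation (12) gives

$$
\frac{P(h\,ijj)}{P(h\,jii)}=\frac{q_j(x)}{q_i(x)}\{1+O(1/N)\}. \tag{13}
$$

**Step 2: concentration of the affinities.** For $x\in[N,3N]^n$, and uniformly in $z$,

$$
p_k(x+e_i;z)=p_k(x;z)\{1+O(1/N)\}. \tag{14}
$$

For a word $h$ with counts $x\in[N,2N]^n$, define the measure

$$
\nu_h(dz)=P_z(h)\prod_kp_k(x;z)\,\mu(dz).
$$

Let $G(h)$ be its total mass, and let $\mathbb E_h$ denote expectation under $\nu_h/G(h)$. We abbreviate $p_j=p_j(x;z)$.

Extend $h$ by one copy of each letter other than $i,j$, and optionally by one further letter $k$. Apply (13) to the extended word and use (14). For $\phi=1$ and for $\phi=p_k$, this gives

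$$
\frac{\mathbb E_h(\phi\,p_j)}{\mathbb E_h(\phi\,p_i)}=\frac{q_j(x)}{q_i(x)}\{1+O(1/N)\}.
$$

Since $\sum_ip_i=1$, it follows that $\mathbb E_h(\phi\,p_j)=q_j(x)\,\mathbb E_h(\phi)\{1+O(1/N)\}$. Taking $\phi=1$ and then $\phi=p_j$ yields

$$
\mathbb E_h\{p_j-q_j(x)\}^2=O(1/N). \tag{15}
$$

Using (14) once more, we also obtain

$$
G(hj)=G(h)\,q_j(x)\{1+O(1/N)\}. \tag{16}
$$

**Step 3: two evaluations of a likelihood ratio.** Fix a rational point $\xi\in(1,2)^n$. Let $\gamma$ and $\gamma'$ be increasing axis-parallel polygonal paths from $\mathbf1=(1,\dots,1)$ to $\xi$, with rational vertices. Let $N\to\infty$ along multiples of a common denominator.

Choose a word $h_0$ with counts $N\mathbf1$. Extend it along $N\gamma$ and $N\gamma'$ to obtain words $h$ and $h'$. Iterating (16) gives

$$
\frac1N\log\frac{G(h)}{G(h')}\longrightarrow\Big(\int_\gamma-\int_{\gamma'}\Big)\sum_k\log q_k(u)\,du_k . \tag{17}
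$$

For the second evaluation, choose $z^*$, depending on $N$, such that $p(N\xi;z^*)=q(\xi)$. Let

$$
U=\Big\{z:\ \max_k\Big|\log\frac{p_k(N\xi;z)}{q_k(\xi)}\Big|\le N^{-1/4}\Big\}.
$$

By (15) and Chebyshev's inequality, $U$ carries a fraction $1-o(1)$ of the mass of both $\nu_h$ and $\nu_{h'}$.

The ratios $z_k/z_k^*$ are proportional to $p_k(N\xi;z)/q_k(\xi)$. Hence, for $z\in U$ and for **every** state $x$,

$$
|\log p_k(x;z)-\log p_k(x;z^*)|\le2N^{-1/4}.
$$

The extensions of $h_0$ have length $O(N)$, so

$$
G(h)=e^{O(N^{3/4})}\,\frac{P_{z^*}(h)}{P_{z^*}(h_0)}\int_UP_z(h_0)\prod_kp_k(N\xi;z)\,\mu(dz).
$$

The same formula holds for $h'$, with the same positive integral. Moreover, $p_k(Nu;z^*)$ converges uniformly on $[1,2]^n$ to the probability vector $\varrho$ defined by

$$
\varrho_k(u,\xi)\ \propto\ q_k(\xi)\prod_i(u_i/\xi_i)^{\theta_{ik}} .
$$

Thus (17) also holds with $\varrho_k(u,\xi)$ in place of $q_k(u)$. The integral of $\sum_k\log(q_k/\varrho_k)\,du_k$ is therefore the same along $\gamma$ and $\gamma'$.

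Now let the two paths differ only by going around opposite sides of a small rectangle. This shows that

$$
\partial_{u_i}\log(q_j/\varrho_j)=\partial_{u_j}\log(q_i/\varrho_i)\qquad(i\ne j).
$$

Computing the derivatives, we find

$$
\frac{c_i}{S(u)}+\frac{\theta_{ij}-(\Theta\varrho)_i}{u_i}
=\frac{c_j}{S(u)}+\frac{\theta_{ji}-(\Theta\varrho)_j}{u_j}. \tag{18}
$$

By continuity, (18) holds for all $u,\xi\in(1,2)^n$ with $u\le\xi$ coordinatewise.

**Step 4: solving (18).** For distinct $i,j,k$, add (18) over the pairs $(i,j)$, $(j,k)$ and $(k,i)$. The result is

$$
\frac{\theta_{ij}-\theta_{ik}}{u_i}+\frac{\theta_{jk}-\theta_{ji}}{u_j}+\frac{\theta_{ki}-\theta_{kj}}{u_k}=0
$$

on an open set. Each row of $\Theta$ is therefore constant off the diagonal, which is automatic when $n=2$. Neither $\varrho$ nor (18) is affected by row constants, so we may take $\Theta=\operatorname{diag}(a)$.

Equation (18) now says that $c_i/S(u)-a_i\varrho_i/u_i$ does not depend on $i$, where $\varrho_k\propto c_k\xi_k^{1-a_k}u_k^{a_k}$. Take the right derivative with respect to $\log\xi_j$ at $\xi=u$. We find that

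$$
(1-a_j)\,a_ic_i\,\big(\mathbf 1\{i=j\}-q_j(u)\big)
$$

does not depend on $i$.

Suppose that $a_j\ne1$ for some $j$. Then, for every $i\ne j$,

$$
a_jc_j\{1-q_j(u)\}+a_ic_i\,q_j(u)=0 .
$$

Since $q_j(u)$ ranges over an interval, this forces $a_j=0$ and $a_i=0$ for all $i\ne j$. We conclude that $\Theta\sim I$ or $\Theta\sim0$.

Exchanging the roles of the two models gives the same conclusion for $\Theta'$. As the matrices are not equivalent, we may assume that $\Theta=0$ and $\Theta'=I$.

**Step 5: the common law.** Normalize $z$ to lie in the open simplex. Since $\Theta=0$, a word with counts $y$ has probability $f(y)=\int z^y\mu(dz)$. Equation (12) becomes

$$
\frac{f(y+e_j)}{y_j+1}=\frac{f(y+e_i)}{y_i+1}\qquad\text{whenever }y_i,y_j\ge1 .
$$

Thus, for $y\ge\mathbf1$, the ratio $f(y)/\prod_ky_k!$ depends only on $\sum_ky_k$. The uniform law on the simplex has the same property.

It follows that in each degree, the moments of $(\prod_kz_k)\,\mu(dz)$ are proportional to those of $(\prod_kz_k)\,dz$. Because $\sum_kz_k=1$, the constant of proportionality is the same in every degree. Moments determine a measure on the simplex, and $\prod_kz_k>0$ holds $\mu$-almost surely. Hence $\mu$ is uniform, and the common law is that of Pólya's urn. ∎
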